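# Asymptotic Independence in Tabular Data Watermarks by a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic independence theorem of He, Yu, Ren, Wu and Cheng, on which the detection of their tabular data watermark rests. The theorem says that, as the bins shrink, the green/red colors of the entries of a row behave like independent fair coins, however the columns depend on each other. Our proof moves each point halfway toward a corner of its grid cell. This writes the probability of a color pattern exactly as one integral, and Fatou's lemma gives the limit. The argument treats all dimensions and all green lists at once, and it neither truncates nor approximates the density.

## 1 Introduction

Green-list watermarks were developed for generated text [1] and were carried over to generated tables by He et al. [2]. Their scheme cuts the real line into cells of length $1/m$, colors one half of each cell green, and moves the entries of a table into green halves. The detector counts the green entries in each column and runs a chi-square test.

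To calibrate this test, one needs the joint law of the colors in an unwatermarked row. The main theorem of [2], Theorem 2 there, supplies it: if a row with $p$ entries has a continuous density, then each of the $2^p$ color patterns has probability tending to $2^{-p}$. The original proof has three stages. It treats one column by truncation and uniform continuity, then treats compactly supported laws through conditional densities, and then truncates again. The shorter arguments known for related equidistribution problems compare the density with a step function or a smooth function (Appendix A discusses these works).

In this paper we keep the density as it is and move the point at which it is evaluated. Our contributions are the following:

- **A proof from one identity:** The probability of a pattern equals $2^{-p}\int f(\phi_m(x))\,dx$, where $f$ is the density and $\phi_m$ moves each coordinate by at most $1/(2m)$. The theorem follows from Fatou's lemma and the fact that probabilities sum to one. Appendix B.1 contains the whole proof.
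- **Full strength:** The limit is uniform over green lists, which may differ between columns. Lemma 1 and Theorem 4 of [2] come out as consequences, and a short additional step removes the continuity assumption.
- **Calibration in any dimension:** As a separate supplement, we prove the chi-square approximation in Theorem 3 of [2] from one-dimensional central limit theorems, without its condition $p=o(n^{2/7})$.

## 2 Color Patterns of Tabular Data

### 2.1 Problem Statement

Fix an integer $m\ge1$. Partition $\mathbb R$ into cells $[\frac km,\frac{k+1}m)$, $k\in\mathbb Z$, and split each cell into two half-open halves. A *green list* colors one half of every cell green and the other half red. Each of the $p$ columns has its own green list, and the lists for different values of $m$ need not be related.

In [2], the halves are chosen inside $[0,1]$ and a number takes the color of its fractional part. This is the special case in which the coloring has period one. Conventions at endpoints affect only a Lebesgue null set.

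For a *pattern* $\sigma\in\{\text{green},\text{red}\}^p$, let

$$
E_m(\sigma)=\{x\in\mathbb R^p:\ x_j\text{ has color }\sigma_j\text{ for }j=1,\dots,p\}.
$$

For a random row $X$, the event $\{X\in E_m(\sigma)\}$ is the one written $\bigcap_i A_i$ in [2]. We want its limiting probability as $m\to\infty$.

### 2.2 Reaching a Pattern by Halving Each Cube

The cells partition $\mathbb R^p$ into grid cubes $Q=\prod_{j}[\frac{k_j}m,\frac{k_j+1}m)$. Fix $\sigma$, and define a corner $v_Q$ of each cube as follows. Its $j$-th coordinate is $k_j/m$ if the left half of the $j$-th side has color $\sigma_j$, and $(k_j+1)/m$ otherwise.

Averaging an interval with one of its endpoints gives the half next to that endpoint. Applying this in each coordinate gives

$$
Q\cap E_m(\sigma)=\tfrac12(Q+v_Q). \tag{1}
$$

Define the *halving map* by $\phi_m(x)=\frac12(x+v_Q)$ for $x\in Q$. Since $Q$ has side $1/m$,

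$$
\|\phi_m(x)-x\|_\infty\le\frac1{2m}\qquad\text{for all }x\in\mathbb R^p. \tag{2}
$$

**A two-column example.** Take $m=5$ and $Q=[0.2,0.4)\times[0.6,0.8)$, with green halves $[0.3,0.4)$ and $[0.6,0.7)$. For the all-green pattern, $v_Q=(0.4,0.6)$. The halving map carries $Q$ onto $[0.3,0.4)\times[0.6,0.7)$ and divides areas by four. For instance, it sends $(0.24,0.76)$ to $(0.32,0.68)$.

## 3 Detection: The Null Distribution

The following statement contains Theorem 2 of [2]. Its case $p=1$ contains Lemma 1 of [2].

**Theorem 1 (Asymptotic independence).** *Let $X$ be a random vector in $\mathbb R^p$ with a continuous density $f$. For every pattern $\sigma$,*

$$
\mathbf P\big(X\in E_m(\sigma)\big)\longrightarrow 2^{-p}\qquad\text{as }m\to\infty,
$$

*uniformly over the choice of green lists.*

The proof is in Appendix B.1. It rests on the identity

$$
\mathbf P\big(X\in E_m(\sigma)\big)=2^{-p}\int_{\mathbb R^p}f(\phi_m(x))\,dx. \tag{3}
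$$

**Remark 1.** Identity (3) explains why dependence between the columns does not matter. The factor $2^{-p}$ is the Jacobian of the halving map, and it does not involve $f$.

**Remark 2.** The identity also gives bounds for finite $m$. Suppose that $f>0$ and $|\log f(x)-\log f(y)|\le L\|x-y\|_\infty$ for all $x,y$. By (2), the ratio $f(\phi_m(x))/f(x)$ lies between $e^{-L/(2m)}$ and $e^{L/(2m)}$. By (3), so does $2^p\,\mathbf P(X\in E_m(\sigma))$.

The continuity assumption of [2] can be removed afterwards (see Appendix B.2).

**Corollary 1.1.** *The conclusion of Theorem 1 holds whenever $X$ has a density.*

Now consider a table with $n$ independent rows distributed as $X$, and let $T_j$ count the green entries in column $j$. For fixed $n$ and $p$, Theorem 1 shows that $(T_1,\dots,T_p)$ converges in law, as $m\to\infty$, to a vector of independent $B(n,\frac12)$ variables. The detector of [2] uses the statistic

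$$
S_{n,p}=\sum_{j=1}^p\frac{(2T_j-n)^2}{n}.
$$

For independent binomial counts, Theorem 3 of [2] justifies the chi-square approximation when $p=o(n^{2/7})$. Appendix B.3 shows that no growth condition is needed.

**Theorem 2 (Calibration in any dimension).** *If $T_1,\dots,T_p$ are independent $B(n,\frac12)$ variables, then*

$$
\sup_{p\ge1}\ \sup_{r\in\mathbb R}\big|\mathbf P(S_{n,p}\le r)-\mathbf P(\chi^2_p\le r)\big|\longrightarrow0\qquad\text{as }n\to\infty.
$$

## 4 Robustness: The Effect of Additive Noise

Theorem 4 of [2] says that noise with a continuous density turns a green entry red with probability tending to $\frac12$. A watermarked entry depends on $m$, so it is useful to have this limit uniformly in the entry. The halving map gives this for a whole row.

**Theorem 3 (Colors after noise).** *Let $\epsilon$ be a random vector in $\mathbb R^p$ with a continuous density $f$. For every pattern $\sigma$, we have $\mathbf P(t+\epsilon\in E_m(\sigma))\to2^{-p}$ as $m\to\infty$, uniformly over $t\in\mathbb R^p$ and over the green lists.*

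*Proof.* For each $m$, choose any green lists and any point $t_m$. Apply (3) to the density $f(\cdot-t_m)$ and substitute $x=y+t_m$:

$$
\mathbf P\big(t_m+\epsilon\in E_m(\sigma)\big)=2^{-p}\int_{\mathbb R^p} f\big(\phi_m(y+t_m)-t_m\big)\,dy.
$$

By (2), the integrand tends to $f(y)$. As in Appendix B.1, Fatou's lemma gives a lower limit of at least $2^{-p}$ for each of the $2^p$ patterns. The probabilities sum to one, so each tends to $2^{-p}$. The choices were arbitrary, so the convergence is uniform. ∎

## 5 Conclusion

The points with a given color pattern form the image of $\mathbb R^p$ under a map that has Jacobian $2^{-p}$ and is uniformly close to the identity. With Fatou's lemma, this observation proves the asymptotic independence theorem of [2]. It also determines the limiting colors of a row after additive noise.

## Appendix A: Related Works

**Tabular data watermarks.** The scheme and the asymptotic independence theorem are due to He et al. [2]. Ngo et al. [3, Lemma 4.3] color bins independently and note that an entry is green with probability exactly $\frac12$. That probability is averaged over the coloring, so it does not give Theorem 1, which holds for every sequence of fixed lists. Cui and Bi [4] use a different mechanism, based on distribution-preserving transformations. For the chi-square approximation, [2] invokes the multivariate Berry–Esseen bound of Bentkus [5], which produces the exponent $2/7$. We use a standard subsequence argument in its place.

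**The method of arbitrary functions.** The phenomenon in Theorem 1 is classical. For one column with alternating colors it is Poincaré's roulette problem [6], whose history is reviewed in [7]. The closest arguments we know concern fractional parts and late digits. Wójcik [8, Lemma 1] compares the density with its cell averages. Herbst, Møller and Svane [9] build a coupling from cell infima (Section 3 there) and also use smooth approximation (Sections 4 and 6). Their formula (5), which rescales each cell to write the density of a remainder as a Riemann sum, is a relative of our identity (3).

**Comparison of proofs.** The arguments of [8, 9] are not stated for green lists, but they adapt to them. Apart from the geometry of the grid, the routes to Theorem 1 need the following.

| Route | Substitute for $f$ | Analytic steps |
|---|---|---|
| He et al. [2] | Truncated, marginal and conditional densities | Two truncations, two uniform continuity estimates, a cutoff for small marginals |
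| Smooth approximation, after [9] | A smooth density | Approximation in $L^1$, a derivative estimate on each cell |
| Cell infima, after [9] | A step function below $f$ | Its pattern masses, its pointwise convergence, convergence of its integral |
| Cell averages, after [8] | A histogram density | Its pattern masses, its pointwise convergence, $L^1$ convergence by Scheffé's lemma |
| This paper | None | One substitution, Fatou's lemma |

The two step-function routes are already much shorter than the proof in [2], and our saving over them is correspondingly smaller. It consists in replacing the construction of an approximant, and the comparison with it, by an exact formula.

Our last step, in which lower bounds that sum to one force convergence, is not new. It closes the proof of Lemma 2 in [2], and the same conservation of mass underlies Scheffé's lemma [10]. What we add is the halving map and identity (3). We know of no earlier use of them for this problem.

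## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1

We use Fatou's lemma: $\liminf_m\int g_m\ge\int\liminf_m g_m$ for nonnegative measurable functions $g_m$.

*Proof.* Choose any green lists for each $m$, and put $q_m(\sigma)=\mathbf P(X\in E_m(\sigma))$. By (1) and the substitution $y=\frac12(x+v_Q)$ in each grid cube,

$$
q_m(\sigma)=\sum_Q\int_{\frac12(Q+v_Q)}f(y)\,dy
=2^{-p}\sum_Q\int_Q f\Big(\frac{x+v_Q}2\Big)\,dx
=2^{-p}\int_{\mathbb R^p}f(\phi_m(x))\,dx .
$$

This is (3). By (2) and continuity, $f(\phi_m(x))\to f(x)$ for every $x$. Fatou's lemma therefore gives

$$
\liminf_{m\to\infty}q_m(\sigma)\ge2^{-p}\int_{\mathbb R^p} f=2^{-p}.
$$

This holds for all $2^p$ patterns, whose probabilities sum to one. Hence

$$
\limsup_{m\to\infty}q_m(\sigma)\le1-(2^p-1)2^{-p}=2^{-p}.
$$

Thus $q_m(\sigma)\to2^{-p}$ along every sequence of green lists, which is the same as uniform convergence over the lists. ∎

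### B.2 Proof of Corollary 1.1

*Proof.* Let $f$ be the density of $X$ and let $\delta>0$. Continuous compactly supported functions are dense in $L^1(\mathbb R^p)$. Taking absolute values and normalizing, we obtain a continuous probability density $g$ with $\|f-g\|_1<\delta$. The integrals of $f$ and $g$ over any set $E_m(\sigma)$ differ by less than $\delta$. Apply Theorem 1 to $g$, and then let $\delta\to0$. ∎

### B.3 Proof of Theorem 2

We use the ordinary central limit theorem and two other classical facts.

- *Lyapunov's theorem.* For each $k$, let $W_k$ be a finite sum of independent centered variables $Y_{k,j}$, with $s_k^2=\operatorname{Var}W_k>0$. If $s_k^{-3}\sum_j\mathbf E|Y_{k,j}|^3\to0$, then $W_k/s_k$ converges in law to $N(0,1)$.
- *Pólya's theorem.* If random variables converge in law and the limiting distribution function is continuous, then their distribution functions converge uniformly.

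*Proof.* Suppose the claim fails. Then the supremum over $r$ stays bounded away from zero along some sequence of pairs $(n,p)$ with $n\to\infty$. Passing to a subsequence, we may assume that $p$ is constant or that $p\to\infty$. Write $Z_j=(2T_j-n)/\sqrt n$, so that $S_{n,p}=\sum_jZ_j^2$.

Suppose first that $p$ is constant. By the central limit theorem and independence, $(Z_1,\dots,Z_p)$ converges in law to a standard Gaussian vector. So $S_{n,p}$ converges in law to $\chi_p^2$, and Pólya's theorem gives a contradiction.

Suppose next that $p\to\infty$. Each $Z_j$ is distributed as a normalized sum of $n$ independent fair signs. Expanding its powers gives

$$
\mathbf EZ_j^2=1,\qquad \mathbf EZ_j^4=3-\frac2n,\qquad \mathbf EZ_j^6=15-\frac{30}n+\frac{16}{n^2}\le15 .
$$

For $n\ge2$, the centered variable $Z_j^2-1$ therefore has variance $2-2/n\ge1$, and $\mathbf E|Z_j^2-1|^3\le\mathbf EZ_j^6+1\le16$. The ratio in Lyapunov's theorem is at most $16/\sqrt p$, which tends to zero. Since $2-2/n\to2$, it follows that $(S_{n,p}-p)/\sqrt{2p}$ converges in law to $N(0,1)$. So does $(\chi_p^2-p)/\sqrt{2p}$, by the ordinary central limit theorem.

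By Pólya's theorem, the uniform distance between the distribution functions of these two variables tends to zero. That distance is unchanged by their common affine normalization, so we again have a contradiction. ∎

## Appendix C: Limitations

As in [2], Theorem 1 fixes the law of the row and gives no rate without a further assumption, such as the one in Remark 2. Theorem 2 concerns exactly binomial counts, so the two theorems together justify the test when $m$ is large enough for the given $n$ and the given law of the row. We do not revisit the fidelity bound or the bound on the number of attacked entries (Theorems 1 and 5 of [2]).
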